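# Optimal Randomized Design for Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A benevolent recommender who learns about a product from its users must persuade them to try it while it still looks unpromising. Che and Hörner found the best deterministic way of doing so when recommendations are private, users share a known cost, quality is binary and news is conclusive. This paper solves that problem over all policies, including those that depend on a lottery hidden from the users. Their policy remains optimal if good news arrives at least as fast as bad news. If bad news is faster, good news is possible and the first-best is not implementable, every deterministic policy is strictly suboptimal. The unique optimum then launches the product at full scale at a secret random date, whose distribution we derive. If the first-best waits before experimenting, this launch precedes it with positive probability, whereas the best deterministic policy starts late. The ratio of optimal to deterministic welfare is unbounded. We then allow any bounded distribution of quality and finitely many kinds of Poisson reviews, conclusive or not. Provided that some batch of reviews can make the product attractive, and for all but countably many costs, we find the exact exponent of optimal welfare and the leading term of the length of the cold start as free learning vanishes.

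## 1 Introduction

A platform learns whether a new book or film is good by getting people to try it. If the product looks unpromising, nobody wants to go first. Che and Hörner (2013, 2018) show how a recommender can respond without using money. She sometimes recommends a product about which she has heard nothing, and users go along because the same message is sent after good news.

There are two ways to send such a message to one user in ten. The platform can send it to a tenth of its users. Or it can hold a secret lottery and, with probability one tenth, send it to all of them from now on. Today's user cannot tell these schemes apart, but they teach the platform different things. Under the second, it learns quickly in precisely the event in which it is recommending the product. A bad product is soon withdrawn, and tomorrow's recommendation becomes more credible.

The main characterization of Che and Hörner (2013, Propositions 1–3) concerns schemes of the first kind, in which experimentation follows a deterministic path until news arrives. The current paper improves on it in two ways.

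First, we find the optimum over all policies in their model. Hidden lotteries are useless when good news is at least as fast as bad news (Proposition 1). When bad news is faster they are indispensable, unless the first-best is implementable or good news never arrives (Proposition 2). The optimal policy then has a different form: absent news, it recommends the product either to nobody or to everybody. It also reverses a comparison. Che and Hörner find that incentive constraints postpone the start of experimentation. We find that, if the first-best waits, they bring the earliest start forward. Restricting the designer to deterministic policies can cost all but a vanishing fraction of welfare (Corollary 1).

Second, we drop binary quality and conclusive news. Here we do not find the exact optimal policy. We determine instead the exponent of its value when free learning is scarce, assuming that some batch of reviews can overturn the prior and excluding ties (Proposition 3). The answer depends on the news technology only through finitely many rates of return, each defined by a one-person stopping problem without incentive constraints.

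Our model is that of Che and Hörner, which builds on Keller, Rady and Cripps (2005). Their footnote 6 observes that randomization in the sense of relaxed controls brings no gain. Proposition 2 shows that this does not extend to hidden lotteries over entire paths, which they examine for uniformly distributed private costs. Later versions of their paper (2015, 2018) use randomly triggered recommendations when messages must be public. Here messages are private, and the designer randomizes by choice. The closest subsequent work is Lyu (2026), who treats binary quality with general signals and finds U-shaped recommendation standards. Like him, we attach Lagrange multipliers to the incentive constraints.

The idea of hiding exploration among recommendations that exploit information is also due to Kremer, Mansour and Perry (2014) and Mansour, Slivkins and Syrgkanis (2020). Sellke and Slivkins (2021) make the probability of hidden exploration grow exponentially, and obtain polynomially related upper and lower bounds on the time needed to explore many arms. Section 4 uses their compounding idea and, for one product, identifies the exact rates. The link between internal rates of return and self-financed growth comes from investment theory (Arrow and Levhari, 1969; Cantor and Lippman, 1983). Tannira and Bettencourt (2026) interpret a single agent's exploration in similar terms. To our knowledge, neither the policy of Proposition 2(iii) nor the formulas of Proposition 3 have appeared before.

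## 2 Model

A product of quality $\theta\in[0,1]$, drawn from a prior $\pi_0$, becomes available at date $0$. Short-lived agents arrive at unit rate. Consuming yields $v:=\theta-c$, where $c\in(0,1)$, and abstaining yields $0$. Throughout, $E[v]<0$, so that an uninformed agent abstains.

A designer observes reviews of finitely many kinds $i$. After $x$ units of experimentation she has seen $N^i_x$ reviews of kind $i$. Given $\theta$, the $N^i$ are independent Poisson processes with rates $\lambda_i(\theta)$, where $\bar\lambda:=\sup_\theta\sum_i\lambda_i(\theta)\in(0,\infty)$. She also privately observes an independent uniform random variable $\xi$, her *lottery*. Let $(\mathcal F_x)$ be the filtration generated by $\xi$ and the reviews.

At date $t$ she privately recommends the product to a randomly chosen fraction $\alpha_t\in[0,1]$ of the arriving agents. She also learns for free at rate $\rho>0$, so cumulative experimentation is
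$$X_t=\rho t+\int_0^t\alpha_u\,du .$$
A *policy* is a measurable process $\alpha$ such that each $X_t$ is an $(\mathcal F_x)$-stopping time and $\alpha_t$ is $\mathcal F_{X_t}$-measurable. It is *deterministic* if it does not depend on $\xi$.

The designer commits to a policy. An agent knows the policy and the date, and sees only his own recommendation. The policy is *incentive compatible* if the flow of surplus satisfies
$$w_t:=E[\alpha_t v]\ge 0\quad\text{for almost all }t. \tag{1}$$
An agent told to abstain is then willing to do so, since $E[(1-\alpha_t)v]=E[v]-w_t<0$. Welfare is $W=\int_0^\infty e^{-rt}w_t\,dt$, with $r>0$. We compare three regimes.

- **Full transparency:** agents learn everything the designer knows.
- **First-best:** the designer maximizes $W$ and ignores (1).
- **Second-best:** she maximizes $W$ over all policies, deterministic or not, subject to (1). The supremum is denoted $W^*(\rho)$.

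The model of Che and Hörner is the case of *conclusive news*. There $\theta\in\{0,1\}$ and $P(\theta=1)=p_0\in(0,c)$. Good news arrives at rate $\lambda_g\theta$ and bad news at rate $\lambda_b(1-\theta)$. Their Lemma 1 carries over.

**Lemma 1.** *With conclusive news, modify a policy so that it recommends to everyone after good news and to no one after bad news. This weakly raises every $w_t$. It strictly raises $W$ unless the policy already behaved in this way almost everywhere.*

*Proof.* The date of the first news is unchanged, and afterwards $\alpha_tv$ is maximized pointwise. ∎

## 3 Optimal Recommendation Policy

This section assumes conclusive news. By Lemma 1, only behavior in the absence of news remains to be chosen. We write $\alpha_t$ and $x_t=\rho t+\int_0^t\alpha_u\,du$ for this no-news path, which may depend on $\xi$. Put
$$A:=p_0(1-c),\qquad B:=(1-p_0)c>A,\qquad D(x):=Be^{-\lambda_bx}-Ae^{-\lambda_gx}.$$
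Then
$$w_t=E\big[A(1-e^{-\lambda_gx_t})-\alpha_tD(x_t)\big]. \tag{2}$$
The first term is the surplus after good news, and $D$ is the cost of recommending without news. A deterministic policy is incentive compatible if and only if $\alpha_t\le\bar\alpha(x_t)$ almost everywhere, where
$$\bar\alpha(x):=\frac{A(1-e^{-\lambda_gx})}{D(x)}\ \text{ if } Be^{-\lambda_bx}>A,\qquad \bar\alpha(x):=1\ \text{ otherwise}.$$
A randomized policy may exceed this cap on some paths.

It is convenient to measure the no-news belief by its odds divided by $c/(1-c)$. This ratio, and its first-best cutoff, are
$$R(x):=\frac AB\,e^{(\lambda_b-\lambda_g)x},\qquad R^*:=\frac{r+\rho\lambda}{r+(1+\rho)\lambda},\qquad \lambda:=\max\{\lambda_g,\lambda_b\}.$$
That is, the first-best sets $\alpha_t=1$ when $R(x_t)>R^*$ and $\alpha_t=0$ when $R(x_t)<R^*$ (Che and Hörner, 2013, Section 3).

### 3.1 Good and neutral news: $\lambda_g\ge\lambda_b$

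Here silence never makes the designer more optimistic. Experimentation has diminishing returns along a path, which suggests that she should not concentrate it on a few paths.

**Proposition 1.** *Suppose news is conclusive and $\lambda_g\ge\lambda_b$. The deterministic policy that sets $\alpha_t=\bar\alpha(x_t)$ while $R(x_t)>R^*$, and $\alpha_t=0$ otherwise, is optimal among all incentive compatible policies.*

This is the policy of Che and Hörner, now shown to be optimal in a larger class. The proof, like those below, is in the Appendix. It replaces a random path by a certainty equivalent. The replacement is only guaranteed to satisfy (1) in cumulative form, but that is enough to prevent it from outrunning their policy.

### 3.2 Bad news: $\lambda_b>\lambda_g$

Now silence is encouraging. Call a policy a *launch at $\tau$* if, absent news, $\alpha_t=\mathbf 1\{t\ge\tau\}$. Define
$$t^*:=\inf\{t\ge0:R(\rho t)\ge R^*\},\qquad \hat t:=\frac{\ln(B/A)}{\rho\lambda_b}.$$
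The first-best is the launch at $t^*$. A launch at a known date is incentive compatible if and only if that date is at least $\hat t$.

Suppose instead that $\tau$ is secret, with distribution function $F$, and let $\kappa:=(1+\rho)\lambda_b$. From (2) and an integration by parts,
$$w_t=A(1-e^{-\rho\lambda_gt})-D(\rho t)F_t+B\lambda_be^{-\kappa t}\int_0^te^{\lambda_bu}F_u\,du. \tag{3}$$
The last term is the saving from bad products that earlier launches have exposed. The designer can spend it on further launches. If she starts at date $a$ and spends everything, $F$ is zero before $a$ and then solves the linear equation
$$F_a=\bar\alpha(\rho a),\qquad D(\rho t)\,\dot F_t=A\big[\kappa-(\kappa-\rho\lambda_g)e^{-\rho\lambda_gt}(1-F_t)\big] \tag{4}$$
until it reaches one. Call this the *secret launch from $a$*.

**Lemma 2.** *Let $\lambda_b>\lambda_g>0$ and $a\in[0,\hat t)$. The solution of (4) increases strictly and reaches one at a date $T(a)\in(a,\hat t)$ that is continuous in $a$. The secret launch from $a$ is incentive compatible, with $w_t=0$ on $[a,T(a)]$.*

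An earlier start gives up surplus now in order to finish sooner. To express this tradeoff, let $\delta(t):=1-R(\rho t)$ and $\delta^*:=1-R^*=\lambda_b/(r+\kappa)$. The function $\delta$ is strictly decreasing, and it is positive on $[0,\hat t]$ if $\lambda_g>0$. Define
$$\Psi(a):=\ln\frac{\delta^*}{\delta(a)}+\lambda_b\int_a^{T(a)}\Big(\frac1{\delta(t)}-\frac1{\delta^*}\Big)dt. \tag{5}$$

**Proposition 2.** *Suppose news is conclusive and $\lambda_b>\lambda_g$.*

*(i) If $t^*\ge\hat t$, the first-best is incentive compatible.*

*(ii) If $\lambda_g=0$, full transparency, which is the launch at $\hat t$, is second-best.*

*(iii) In all other cases, let $a^*$ be the largest zero of $\Psi$ in $[0,t^*]$, or $0$ if there is none. The secret launch from $a^*$ is second-best. Up to null sets, every second-best policy is a launch with this distribution, so every deterministic incentive compatible policy is strictly worse. Moreover $T(a^*)>t^*$, and $a^*<t^*$ whenever $t^*>0$.*

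In case (iii) with $t^*>0$, the best deterministic policy starts after $t^*$ and experiments at the rate $\bar\alpha$ (Che and Hörner, 2013, Proposition 2). It waits because the cap on later experimentation reduces the value of starting. Under a secret launch, a path that has started faces no cap. Starting also has an extra benefit, since it finances launches on the other paths. This is why the designer sometimes starts before an unconstrained planner would.

As a numerical illustration, take $(c,\rho,p_0,r,\lambda_g,\lambda_b)=(1/2,1,2/7,1/10,1,2)$. The first-best launches at $t^*\approx0.25$. The second-best launches with probability about $0.23$ at $a^*\approx0.21$, and has launched for sure by $T(a^*)\approx0.37$.

## 4 General News and the Cold Start

We return to the general model of Section 2, which includes, for instance, a continuum of qualities rated with one to five stars. When $\rho$ is small, the designer begins with very little surplus to spend. We ask how fast she can make it grow.

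Given a belief $\pi$ and a stopping time $\sigma\le\infty$ of the reviews, consider the project of recommending to everyone until $\sigma$, without free learning. Its expected flow at age $u$ is
$$\phi_{\pi,\sigma}(u):=E_\pi[v\,\mathbf 1\{\sigma>u\}].$$
The *rate of return* at $\pi$ is
$$\gamma(\pi):=\sup\Big\{s>0:\int_0^\infty e^{-su}\phi_{\pi,\sigma}(u)\,du>0\text{ for some }\sigma\Big\},\qquad\sup\emptyset:=0 .$$
In words, it is the supremum of the discount rates at which the product has a positive Gittins index. Randomizing $\sigma$ does not change it, as one sees by conditioning on the randomization.

A *batch* $k=(k_i)$ specifies a number of reviews of each kind, $|k|$ in all. We consider only batches with $E\prod_i\lambda_i(\theta)^{k_i}>0$. Let $\pi_k(d\theta)\propto\prod_i\lambda_i(\theta)^{k_i}\pi_0(d\theta)$ be the belief that results if the batch arrives at once.

**Assumption 1.** *There is an $n\ge1$ such that $E_{\pi_k}[v]<0$ for all batches with $|k|<n$, and $E_{\pi_k}[v]>0$ for some batch with $|k|=n$.*

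Apart from countably many values of $c$, this says only that some batch makes the product attractive. For $j=0,\dots,n-1$, let
$$\gamma_j:=\max_{|k|\le j}\gamma(\pi_k).$$

**Proposition 3.** *Under Assumption 1, each $\gamma_j$ is positive and finite. As $\rho\to0$ with the other parameters fixed:*

*(i) Second-best welfare satisfies*
$$\frac{\ln W^*(\rho)}{\ln\rho}\ \longrightarrow\ \sum_{j=0}^{n-1}\min\Big\{1,\frac r{\gamma_j}\Big\}.$$

*(ii) The cold start lasts $T_\rho:=\ln(1/\rho)\sum_{j=0}^{n-1}1/\gamma_j$, in the following sense. Fix $\varepsilon\in(0,1)$. Total surplus before $(1-\varepsilon)T_\rho$ tends to zero, uniformly over incentive compatible policies. Yet some incentive compatible policies keep $w_t$ above a positive constant, independent of $\rho$, at all dates after $(1+\varepsilon)T_\rho$.*

The policies behind this result proceed in $n$ stages. With probability of order $\rho^n$, free learning produces a convincing batch. The resulting surplus pays for secret launches after the best batch of at most $n-1$ reviews. Their proceeds are reinvested and compound at a rate close to $\gamma_{n-1}$, until the flow of surplus is of order $\rho^{n-1}$. The designer then turns to the best batch of at most $n-2$ reviews, and so on. Stage $j$ multiplies the flow by about $1/\rho$ and takes about $\ln(1/\rho)/\gamma_j$ units of time, so it is worth the wait if $\gamma_j>r$. The proposition shows that no policy improves on these rates.

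With conclusive news, the formula measures what is lost by ruling out lotteries.

**Corollary 1.** *With conclusive news and $\lambda_g>0$, Assumption 1 holds with $n=1$, and*
$$\gamma_0=\max\{\lambda_g,\lambda_b\}\,\frac{p_0(1-c)}{c-p_0}.$$
*If also $\lambda_b>\lambda_g$ and $r<\gamma_0$, the best deterministic incentive compatible policy attains a fraction $O(\rho^\beta)$ of $W^*(\rho)$, for some $\beta>0$.*

Early in the product's life, a deterministic policy builds credibility only at the speed of good news. A secret launch builds it at the speed of bad news.

## 5 Appendix

### Proof of Proposition 1

Let $z_t$ be the no-news path of the stated policy. Let $x^*:=\inf\{x\ge0:R(x)\le R^*\}$, and let $\bar t$ be the date at which $z$ reaches $x^*$. Both may be infinite. Note that $D>0$ everywhere. Fix any incentive compatible policy.

*Step 1: a certainty equivalent.* Put $C(x):=\int_0^xD$ and $Y(x):=A(1-e^{-\lambda_gx})+\rho D(x)>0$. Since $\alpha_t=\dot x_t-\rho$, (2) gives
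$$\int_0^tw_u\,du=\int_0^tE[Y(x_u)]\,du-E[C(x_t)].$$
Define $y_t$ by $e^{-\lambda_gy_t}=E[e^{-\lambda_gx_t}]$. Then $\dot y_t$ is a weighted average of $\dot x_t$, so it lies in $[\rho,1+\rho]$, and $y$ is the path of a deterministic policy. Because $\lambda_b\le\lambda_g$, $Y$ is concave and $C$ is convex as functions of $e^{-\lambda_gx}$. By Jensen's inequality,
$$\int_0^tY(y_u)\,du-C(y_t)\ \ge\ \int_0^tw_u\,du\ \ge\ 0. \tag{6}$$
The left side is the cumulative surplus of $y$. Since $W=r\int_0^\infty e^{-rt}\int_0^tw_u\,du\,dt$, the path $y$ yields at least as much welfare as the original policy.

*Step 2: $y_t\le z_t$ up to date $\bar t$.* On $[0,x^*)$ we have $R>R^*>\rho/(1+\rho)$, so
$$Y'(x)=Be^{-\lambda_bx}\big[(1+\rho)\lambda_gR(x)-\rho\lambda_b\big]>0 .$$
Take a finite level $x\le x^*$ with $Be^{-\lambda_bx}\ge A$. Below this level $\dot z=Y(z)/D(z)$, so $z$ reaches it at date $\int_0^xD/Y$.

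Define $h_t$ by $C(h_t)=\int_0^tY(y_u)\,du$ until $h$ reaches $x$. By (6), $y_t\le h_t$, and therefore $D(h_t)\dot h_t=Y(y_t)\le Y(h_t)$. Thus $h$, and hence $y$, cannot reach $x$ before date $\int_0^xD/Y$. Through any remaining levels below $x^*$, $z$ moves at the maximal speed $1+\rho$. The claim follows.

*Step 3: welfare.* Let
$$V(x):=\frac Ar-\frac{Ae^{-\lambda_gx}}{r+\rho\lambda_g},\qquad S(x):=V'(x)-D(x)=Be^{-\lambda_bx}\Big(\frac{R(x)}{R^*}-1\Big).$$
Then $rV-\rho V'=A(1-e^{-\lambda_gx})$. The positive part $S^+$ is nonincreasing and vanishes beyond $x^*$. Let $t_y(u)$ be the first date at which $y_t-\rho t=u$. Integrating the derivative of $e^{-rt}V(y_t)$ shows that the welfare of $y$ is
$$V(0)+\int_0^\infty e^{-rt}(\dot y_t-\rho)S(y_t)\,dt\ \le\ V(0)+\int_0^\infty e^{-rt_y(u)}S^+\big(u+\rho t_y(u)\big)\,du,$$
where the last integrand is zero if $t_y(u)=\infty$. For $z$, the same formula holds with equality.

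The last integrand is nonincreasing in $t_y(u)$. For $u<\sup_t(z_t-\rho t)$, Step 2 gives $t_y(u)\ge t_z(u)$. For $u$ above this supremum it gives $t_y(u)\ge\bar t$, so $u+\rho t_y(u)>x^*$ and the integrand vanishes. Hence $z$ does at least as well as $y$. ∎

### Proof of Lemma 2

Since $D(\rho t)>0$ on $[0,\hat t]$, equation (4) has a unique solution on $[a,\hat t]$, and $F_a\in[0,1)$. Its right side is positive whenever $F_t\ge0$, so $\dot F>0$. Differentiating (3) gives, wherever $F$ is differentiable,
$$\dot w_t+\kappa w_t=A\big[\kappa-(\kappa-\rho\lambda_g)e^{-\rho\lambda_gt}(1-F_t)\big]-D(\rho t)\dot F_t .$$
As $w_a=0$, we have $w_t=0$ for as long as (4) applies.

Suppose $F<1$ on $[a,\hat t)$. Since $D(\rho\hat t)=A(1-e^{-\rho\lambda_g\hat t})$, (3) gives $w_{\hat t}>0$, a contradiction. So $T(a)<\hat t$, and $T$ is continuous by the implicit function theorem. Before $a$, $w_t=A(1-e^{-\rho\lambda_gt})\ge0$. After $T(a)$, $w_t=A(1-e^{-\kappa(t-T(a))})\ge0$. ∎

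### Proof of Proposition 2

(i) The flow is nonnegative before $t^*$. Afterwards it equals $A-Be^{-\lambda_bx_t}$, which is nonnegative because $x_t\ge\rho\hat t$.

(ii) Here $w_t=-E[\alpha_tD(x_t)]$, and $D(x)>0$ exactly when $x<\rho\hat t$. For an incentive compatible policy, let $t':=\sup\{t:x_t=\rho t\text{ a.s.}\}$. If $t'<\hat t$, then $x_t<\rho\hat t$ almost surely on an interval following $t'$. There (1) forces $\alpha=0$ almost everywhere, contradicting the definition of $t'$. So no agent experiments before $\hat t$. Afterwards $w_t\le A-Be^{-\lambda_b(\rho t+t-\hat t)}$, and the launch at $\hat t$ attains this bound.

(iii) Now $\lambda_g>0$ and $t^*<\hat t$. Write $a=a^*$ and $T=T(a^*)$.

*Step 1: dates.* If $t^*=0$, then $a=0$ and $T>t^*$. If $t^*>0$, then $\delta(t^*)=\delta^*$ and $\Psi(t^*)>0$. By continuity, $a<t^*$ and $\Psi(a)\ge0$, with equality if $a>0$. The logarithm in (5) is then negative, so the integral is positive. This requires $T>t^*$.

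*Step 2: multipliers.* Set $\omega(t):=1$ outside $[a,T]$, and
$$\omega(t):=\frac{\delta^*}{\delta(t)}\exp\Big\{\lambda_b\int_t^T\Big(\frac1{\delta(u)}-\frac1{\delta^*}\Big)du\Big\}\quad\text{on }[a,T].$$
On $(t^*,T)$ both factors exceed one. If $t^*>0$, both are strictly increasing on $[a,t^*]$, and $\omega(a)=e^{\Psi(a)}\ge1$. So $\omega$ is bounded, $\omega\ge1$ everywhere, and $\omega>1$ on $(a,T)$.

Let $m(t):=\lambda_b\int_t^\infty e^{-(r+\kappa)(u-t)}\omega(u)\,du$, so that $\dot m=(r+\kappa)m-\lambda_b\omega$ almost everywhere. We compare $m$ with $\delta\omega$.

- For $t>T$, $m=\delta^*>\delta\omega$.
- On $[a,T]$, $m=\delta\omega$, because $\delta\omega$ solves the same differential equation and equals $\delta^*$ at $T$.
- For $t<a$, $m(t)$ is a weighted average of $\delta^*$ and $m(a)=\delta(a)$. Both are smaller than $\delta(t)$, so $m<\delta\omega$.

*Step 3: weighted surplus.* Along any path,
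$$\frac d{dt}\big[e^{-rt-\lambda_bx_t}m(t)\big]=\lambda_be^{-rt-\lambda_bx_t}\big[(1-\alpha_t)m(t)-\omega(t)\big].$$
The expression inside the expectation in (2) equals $A-Be^{-\lambda_bx_t}+(1-\alpha_t)D(x_t)$. Combining these facts, every policy satisfies
$$\int_0^\infty e^{-rt}\omega(t) w_t\,dt=K-E\int_0^\infty e^{-rt}(1-\alpha_t)H(t,x_t)\,dt, \tag{7}$$
where $K:=A\int_0^\infty e^{-rt}\omega(t)\,dt-Bm(0)/\lambda_b$ does not depend on the policy, and
$$H(t,x):=Be^{-\lambda_bx}\big[m(t)-\omega(t)(1-R(x))\big].$$
We minimize $(1-\alpha)H(t,x)$ over $\alpha\in[0,1]$ and $x\ge\rho t$. Recall that $1-R(x)$ is strictly decreasing and equals $\delta(t)$ at $x=\rho t$.

- For $t>T$, $H>0$. The minimum is attained exactly when $\alpha=1$.
- For $t\in[a,T]$, $H\ge0$, with equality exactly at $x=\rho t$. The minimum is attained exactly when $\alpha=1$ or $x=\rho t$.
- For $t<a$, $H(t,\rho t)<0$. Where $H$ is negative, $-H$ is a product of two positive, strictly decreasing functions of $x$. The minimum is attained exactly when $\alpha=0$ and $x=\rho t$.

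Every launch with $\tau\in[a,T]$ meets these conditions. Conversely, a policy that meets them almost everywhere is a launch at $\tau:=\inf\{t:x_t>\rho t\}\in[a,T]$. These launches are therefore exactly the maximizers of (7).

*Step 4: optimality and uniqueness.* Let $w^*$ be the flow of the secret launch from $a$, and $w$ that of any incentive compatible policy. Then
$$\int_0^\infty e^{-rt}w_t\,dt\le\int_0^\infty e^{-rt}\omega w_t\,dt\le\int_0^\infty e^{-rt}\omega w^*_t\,dt=\int_0^\infty e^{-rt}w^*_t\,dt .$$
The three relations use $\omega\ge1$, Step 3, and Lemma 2, respectively. This proves optimality.

If both inequalities are equalities, the policy is a launch with $\tau\in[a,T]$, and $w=0$ almost everywhere on $(a,T)$. By right-continuity of (3), $w=0$ on $[a,T)$. This is a linear Volterra equation for $F$, with $D(\rho t)$ bounded away from zero. By Gronwall's inequality it has only one bounded solution, which is (4). That distribution is not degenerate, so no deterministic policy is optimal. ∎

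### Proof of Proposition 3

We first show that rates of return are stable. Say that $\pi'$ is *$\eta$-close* to $\pi$ if it has a density with respect to $\pi$ taking values in $[1-\eta,1+\eta]$. Since $|v|\le1$, in that case
$$|\phi_{\pi',\sigma}(u)-\phi_{\pi,\sigma}(u)|\le\eta\,P_\pi(\sigma>u). \tag{8}$$

**Lemma 3.** *Let $E_\pi[v]<0$. Then $\gamma(\pi)<\infty$, and the following hold.*

*(a) For each $s>\gamma(\pi)$ there is an $\eta>0$ such that $E_{\pi'}[v(1-e^{-s\sigma})]\le0$ for all $\sigma$ and all $\pi'$ that are $\eta$-close to $\pi$.*

*(b) If $\gamma(\pi)>0$, there are $s>0$ arbitrarily near $\gamma(\pi)$ with the following property. For some $\sigma$ and some $d,\eta>0$, every $\pi'$ that is $\eta$-close to $\pi$ satisfies*
$$\phi_{\pi',\sigma}(u)\ge\eta\ \text{ for all }u\ge d,\qquad\int_y^de^{-su}\phi_{\pi',\sigma}(u)\,du\ge0\ \text{ for all }y\in[0,d].$$

*Proof.* Given $\sigma$, write $\phi=\phi_{\pi,\sigma}$, $q(u)=P_\pi(\sigma>u)$ and $\Phi_s(t)=\int_0^te^{-su}\phi(u)\,du$. Note that $s\Phi_s(\infty)=E_\pi[v(1-e^{-s\sigma})]$.

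Let $M_u$ be the posterior mean of $v$, with $M_0=-\mu<0$. It is a bounded martingale of finite variation, which jumps only at reviews and by at most one. Hence $E(M_{\sigma\wedge u}+\mu)^2\le\bar\lambda\int_0^uq$. Using $M_u\le-\mu/2+(M_u+\mu)^2/(2\mu)$, we get
$$\phi(u)\le-\frac\mu2q(u)+\frac{\bar\lambda}{2\mu}\int_0^uq .$$
Put $b:=\mu^2/(4\bar\lambda)$. Multiplying by $e^{-su}$, integrating and using Fubini's theorem,
$$\Phi_s(t)\le-\frac\mu4\int_0^te^{-su}q(u)\,du\qquad\text{whenever }\min\{t,1/s\}\le2b. \tag{9}$$
In particular $\gamma(\pi)\le1/(2b)$.

(a) Take $s'\in(\gamma(\pi),s)$. Applying the definition of $\gamma$ to $\sigma\wedge t$ gives $\Phi_{s'}(t)\le0$ for all $t$. Integrate by parts and apply (9) for $t\in[b,2b]$:
$$\Phi_s(\infty)=(s-s')\int_0^\infty e^{-(s-s')t}\Phi_{s'}(t)\,dt\le-\eta'\int_0^bq,$$
where $\eta'>0$ does not depend on $\sigma$. As $q$ is nonincreasing, $\int_0^\infty e^{-su}q\le(1+1/(sb))\int_0^bq$. So $\Phi_s(\infty)\le-\eta\int_0^\infty e^{-su}q$ for some $\eta>0$ independent of $\sigma$. Now apply (8).

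(b) Choose $s$ near $\gamma(\pi)$ and $\sigma$ with $\Phi_s(\infty)>0$. The running maximum of $\Phi_s$ is Lipschitz and not constant, so its derivative is positive on a set of positive measure. At almost every point $d_0$ of that set, $\Phi_s(d_0)=\max_{[0,d_0]}\Phi_s$ and $\phi(d_0)>0$. Fix such a point, and replace $\sigma$ by $\infty$ on $\{\sigma>d_0\}$. The new flow is $\phi(u\wedge d_0)$. With $d:=d_0+1$, its discounted integral over $[y,d]$ is at least $e^{-sd}\phi(d_0)>0$ for every $y\le d_0$. Beyond $d_0$ the flow is a positive constant. By (8), both claims hold for small $\eta$. ∎

We turn to the proposition. As $x\to0$, the probability that the first $x$ units of experimentation yield exactly the batch $k$ is of exact order $x^{|k|}$. The resulting posterior has a density with respect to $\pi_k$ between $e^{-\bar\lambda x}$ and $e^{\bar\lambda x}$.

Lemma 3 gives $\gamma_j<\infty$. To see that $\gamma_0>0$, stop at a small $x$ unless the convincing batch of Assumption 1 has arrived, in which case never stop. This project has positive value for small $s$. Below, $L:=\ln(1/\rho)$ and $\rho$ is small.

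*Upper bound.* Fix $s_0\le\dots\le s_{n-1}$ with $s_j>\gamma_j$. Put $t_n:=0$, $t_j:=t_{j+1}+L/s_j$ and $T:=t_0$. Let $\Lambda$ be continuous, start at $\Lambda(0)=1$, and decay exponentially at rate $s_j$ on $[t_{j+1},t_j]$. Thus $\Lambda(t_j)=\rho^{n-j}$.

Let $x:=\rho T$, which tends to zero. For $j<n$, let $G_j$ be the event that the first $x$ units yield exactly $j$ reviews. Let $G_n$ be the event that they yield at least $n$. Then $P(G_j)\le(\bar\lambda x)^j$. We claim that every policy satisfies
$$E\Big[\mathbf 1_{G_j}\,v\int_0^{t_j}\Lambda(t)\alpha_t\,dt\Big]\le0 . \tag{10}$$

This is trivial for $j=n$. For $j<n$ we use a standard device from the theory of the Gittins (1979) index, which writes decreasing weights as a mixture of stopping times. Let $U_t:=\int_0^t\alpha$ and $t(u):=\inf\{t:U_t>u\}$, and define
$$Z_u:=e^{s_ju}\Lambda(t(u))\ \text{ if }t(u)<t_j,\qquad Z_u:=0\ \text{ otherwise}.$$
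The function $e^{s_jt}\Lambda(t)$ is nonincreasing on $[0,t_j]$, and $t(u)-u$ is nonnegative and nondecreasing. So $Z$ is nonincreasing and right-continuous, with values in $[0,1]$. For $t\le T$,
$$\{t(u)<t\}=\{X_t>\rho t+u\}\in\mathcal F_{x+u}.$$
Hence $Z$ is adapted to $(\mathcal F_{x+u})_{u\ge0}$, and each $\sigma_y:=\inf\{u:Z_u\le y\}$ is a stopping time of that filtration. Moreover,
$$\int_0^{t_j}\Lambda(t)\alpha_t\,dt=\int_0^\infty e^{-s_ju}Z_u\,du=\frac1{s_j}\int_0^1(1-e^{-s_j\sigma_y})\,dy .$$
Condition on $\mathcal F_x$. On $G_j$ the posterior is $\eta$-close to one of the finitely many $\pi_k$ with $|k|=j$, and $s_j>\gamma(\pi_k)$. Lemma 3(a) gives (10).

On $G_j$, the remaining dates $[t_j,T]$ contribute at most $T\Lambda(t_j)$. Summing over $j$,
$$\int_0^T\Lambda(t)w_t\,dt\le T\sum_{j=0}^n(\bar\lambda\rho T)^j\rho^{n-j}=O(L^{n+1})\,\Lambda(T), \tag{11}$$
uniformly over policies.

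For (i), let each $s_j$ also exceed $r$. Then $e^{-rt}/\Lambda(t)$ is increasing. Since $0\le w_t\le1$ under (1), inequality (11) yields
$$W\le e^{-rT}\big(O(L^{n+1})+1/r\big)=\rho^{\sum_jr/s_j+o(1)}.$$
Now let $s_j\downarrow\max\{\gamma_j,r\}$.

For (ii), take the $s_j$ so near the $\gamma_j$ that $T\ge(1-\varepsilon/2)T_\rho$. Before date $(1-\varepsilon)T_\rho$ we have $\Lambda(t)\ge\Lambda(T)e^{s_0\varepsilon T_\rho/2}$. By (1) and (11), total surplus up to that date is $O(L^{n+1}e^{-s_0\varepsilon T_\rho/2})$, which tends to zero.

*Lower bound.* Fix $J\in\{0,\dots,n\}$. For $J\le j<n$, choose a batch $k^j$ with $|k^j|\le j$ and $\gamma(\pi_{k^j})=\gamma_j$, and take $s_j$ and $\sigma_j$ from Lemma 3(b). Let $k^n$ be the convincing batch and $\sigma_n:=\infty$.

Let $E_j$ be the event that the first $\rho$ units yield exactly $k^j$. Then $P(E_j)\ge\zeta\rho^j$ for a constant $\zeta>0$. Apply $\sigma_j$ to the reviews that follow the first $\rho$ units, and put $\phi_j(u):=E[v\mathbf 1\{\sigma_j>u\}\mid E_j]$. For small $\rho$, the $\phi_j$ with $j<n$ satisfy the conclusions of Lemma 3(b) with common constants $d$ and $\eta\le1$, and $\phi_n\ge\eta$.

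Take measures $\nu_j$ on $[1,\infty)$, for $J\le j\le n$, with masses at most $\zeta\rho^j/(n+1)$. The lottery selects the pair $(j,\tau)$ with probability $\nu_j(d\tau)/P(E_j)$. These probabilities add up to at most one. If $(j,\tau)$ is selected and $E_j$ occurs, the designer recommends to everyone during $[\tau,\tau+\sigma_j)$. She makes no other recommendations. This is a policy, because she knows whether $E_j$ occurred by date $1$, and after recommending for a time $u$ she has observed at least $\rho+u$ units. Its flow is
$$w_t=\sum_{j=J}^nw^j_t,\qquad w^j_t:=\int_{[1,t]}\phi_j(t-\tau)\,\nu_j(d\tau).$$

Set $\varepsilon_n:=\zeta/(n+1)$ and $\tau_{n-1}:=1$. For $j=n-1,\dots,J$, set
$$\varepsilon_j:=\tfrac12\eta\,\varepsilon_{j+1}e^{-s_jd},\qquad \tau_{j-1}:=\tau_j+L/s_j+d.$$
Let $\nu_n$ be an atom of size $\varepsilon_n\rho^n$ at date $1$. For $j<n$, let $\nu_j$ have density $\varepsilon_js_j\rho^{j+1}e^{s_j(\tau-\tau_j)}$ on $[\tau_j,\tau_j+L/s_j]$, so that its mass is $\varepsilon_j\rho^j(1-\rho)$. Then $w^j$ vanishes before $\tau_j$, and for $y\ge0$,
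$$w^j_{\tau_j+y}=\varepsilon_js_j\rho^{j+1}e^{s_jy}\int_{(y-L/s_j)^+}^ye^{-s_ju}\phi_j(u)\,du .$$
Three bounds follow.

- On $[\tau_j,\tau_j+d)$, $w^j_t\ge-\varepsilon_j\rho^{j+1}e^{s_jd}=-\frac12\eta\varepsilon_{j+1}\rho^{j+1}$.
- From $\tau_j+d$ on, $w^j_t\ge0$, by Lemma 3(b).
- From $\tau_{j-1}$ on, every launch of stage $j$ has age at least $d$, so $w^j_t\ge\frac12\eta\varepsilon_j\rho^j$. This bound also holds for $j=n$.

At any date at most one term $w^j_t$ is negative, and $w^{j+1}_t$ then covers it. So the policy is incentive compatible. From date $\tau_{J-1}=L\sum_{j=J}^{n-1}1/s_j+O(1)$ on, its flow is at least $\frac12\eta\varepsilon_J\rho^J$.

Taking $J=0$ and each $s_j$ near $\gamma_j$ completes the proof of (ii). For (i), let $J$ be the number of indices with $\gamma_j\le r$. Welfare is at least a constant times $\rho^{J+\sum_{j\ge J}r/s_j}$. Since $\gamma_j$ is nondecreasing in $j$, this exponent tends to $\sum_j\min\{1,r/\gamma_j\}$ as $s_j\to\gamma_j$. ∎

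### Proof of Corollary 1

One piece of good news is convincing, so $n=1$. Note that $B-A=c-p_0$.

Raising both arrival rates to $\lambda$ cannot lower $\gamma_0$, since news can be discarded at random. With equal rates, it is best to continue forever after good news and to stop after bad news. Stopping at age $d\le\infty$ absent news then has value
$$\int_0^de^{-(s+\lambda)u}(A-B+\lambda A/s)\,du .$$
Hence $\gamma_0\le\lambda A/(B-A)$.

Conversely, let $s<\lambda A/(B-A)$. If $\lambda=\lambda_b$, stopping only at bad news has value $A/s-B/(s+\lambda)>0$. If $\lambda=\lambda_g$, stop at a small $d$ unless good news has arrived, in which case never stop. This has value $d(A-B+\lambda A/s)+O(d^2)>0$. The formula for $\gamma_0$ follows.

Finally, let $\lambda_b>\lambda_g$ and $r<\gamma_0$. Fix $s$ with $\max\{r,\lambda_gA/(B-A)\}<s<\gamma_0$. Since $\bar\alpha(0)=0$ and $\bar\alpha'(0)=\lambda_gA/(B-A)$, there is an $\varepsilon>0$ such that $\bar\alpha(x)\le sx$ and $D(x)>0$ on $[0,\varepsilon]$. A deterministic incentive compatible policy therefore has $x_t\le\rho e^{st}/s$ until the date $T$ at which this bound equals $\varepsilon$. Up to that date, (2) gives $w_t\le A\lambda_gx_t$. Its welfare is thus at most
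$$O(\rho e^{(s-r)T})+e^{-rT}/r=O(\rho^{r/s}).$$
By Proposition 3, $W^*(\rho)=\rho^{r/\gamma_0+o(1)}$. Any positive $\beta<r/s-r/\gamma_0$ gives the result. ∎
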